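# Structured Volatility Matrix Estimation for Irregularly Traded Assets: Entrywise Rates, Portfolio Rates and the Role of No-arbitrage

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan and Kim (2019) estimate the low-rank part of a large integrated volatility matrix by completing its illiquid block. Their bound needs accurate liquid–illiquid co-volatility inputs, and it does not improve under diversification. We instead regress each of the $p$ assets, at its own trading times, on portfolios of $p_1$ regularly traded liquid assets. Suppose that the factors are pervasive among the liquid assets, the spot factor volatility is non-degenerate, and the spot idiosyncratic volatility has absolute row sums at most $s\ll p_1$. For any exogenous trading times that give every asset an explicit effective sample size $N_j\gg\log p$, entry $(i,j)$ then has error of order $\sqrt{\log p/(N_i\wedge N_j)}+s/p_1$. Illiquid assets may pause for long periods and trade in disjoint windows. On regular designs, a variant sharpens the bounds of Fan and Kim under fewer conditions than theirs.

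If, in addition, the loadings are non-random, the factors are exogenous to idiosyncratic shocks, and the drifts obey the bound of arbitrage pricing theory, then the errors due to illiquidity diversify across a portfolio. For bounded $s$, $p_1\asymp p$, and under mild conditions on the time stamps, one-factor lower bounds match both rates up to logarithms. The portfolio gain is unattainable for entrywise accurate estimators if the no-arbitrage bound is dropped.

**JEL classification:** C13, C32, C55.

**Key words and phrases:** Arbitrage pricing theory, factor model, high-frequency data, illiquidity, matrix completion, minimax rate.

## 1 Introduction

Intraday prices are informative about volatility, but they are recorded with micro-structural noise and at times that differ across assets. For a fixed number of assets, these difficulties are handled by pre-averaging (Jacod et al., 2009; Christensen et al., 2010), realized kernels (Barndorff-Nielsen et al., 2011) and the local method of moments (Bibinger et al., 2014). For many assets one usually adds a factor model, so that the integrated volatility matrix $\Gamma$ is a low-rank matrix $\Theta$ plus a sparse matrix $\Sigma$ (Fan et al., 2013; Aït-Sahalia and Xiu, 2017; Dai et al., 2019; Chen et al., 2020).

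Fan and Kim (2019), hereafter FK, consider $p_1$ liquid assets with order $n$ trades and $p_2$ illiquid assets with order $n^a$ trades, where $a<1$. They rebuild the illiquid block of $\Theta$ by structured matrix completion (Cai et al., 2016). Their Theorem 4.1 converts the errors of input co-volatilities into an error bound for $\Theta$. With pre-averaging inputs and sparsity level $s$, it gives

$$\|\widehat\Theta-\Theta\|_{\max}\lesssim \sqrt{\frac{\log p}{n^{a/2}}}+\frac{s}{p_1\wedge p_2}.\tag{1.1}$$

How much can the liquid assets reveal about the illiquid ones? The bound (1.1) leaves two questions open. First, its inputs require every asset to trade throughout the day. If an asset stops at midday, no input computed pair by pair is uniformly consistent. Second, (1.1) guarantees no more for a portfolio of many illiquid assets than for a single one.

We address both questions, for exogenous trading times and factors that are pervasive among the liquid assets.

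1. Theorem 4.1 removes the gap condition on illiquid assets, under spot versions of non-degeneracy and sparsity. Each asset enters through an effective sample size $N_j$, which must exceed a multiple of $\log p$. On regular designs the spot conditions are not needed. In both cases $p_1\wedge p_2$ becomes $p_1$, and no eigengap is required.

2. Theorem 4.2 shows that illiquidity costs a portfolio $w$ only $(\sum_jw_j^2/N_j)^{1/2}$, up to a logarithm, when $s$ is bounded and $p_1\asymp p$. It also assumes non-random loadings, exogenous factors and a no-arbitrage bound. For $a=1/2$, $p\asymp n^{1/2}$ and a diversified portfolio, the rate improves from $n^{-1/8}$ to $n^{-3/8}$, up to logarithms.

3. Theorem 5.1 gives lower bounds for each design, which match these rates up to logarithms under the conditions of Remark 6. Theorem 5.2 shows that the no-arbitrage bound cannot be dropped.

Several ingredients have precedents. Regressing an incomplete series on complete ones goes back to Anderson (1957) and Stambaugh (1997), and trade-to-trade betas were used by Dimson and Marsh (1983). The closest procedure is the tall-project estimator of Cahan et al. (2023), which has series-specific rates; see also Bai and Ng (2021) and Xiong and Pelger (2023). Those papers treat discrete panels without micro-structural noise. Kong et al. (2025) complete asynchronous increments by nuclear norm minimization, also without additive noise.

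Bibinger et al. (2014) found efficiency gains from correlated assets, including the effect of pooling their noises, in fixed dimension with smooth sampling densities. Fan et al. (2015) stressed that max-norm bounds are crude for portfolio risk. To our knowledge, the design-specific bounds under noise and the necessity of the no-arbitrage bound are new.

Section 2 sets out the model, and Section 3 introduces two building blocks. Section 4 gives the estimator and its rates, and Section 5 gives the lower bounds. All proofs are in Section 6.

## 2 Model set-up

For a matrix, $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ denote the largest absolute column sum and the spectral, Frobenius and entrywise maximum norms. The positive constants $c$ and $C$ may change between lines. They depend only on the known number $r$ of factors and on the constants in the assumptions. We fix a confidence parameter $\ell\ge2\vee\log p$.

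As in FK, the log-prices satisfy

$$dX(t)=\mu(t)\,dt+\vartheta^\top(t)\,dW_t^*+\sigma^\top(t)\,dW_t,\qquad t\in[0,1],$$

where $W^*$ and $W$ are independent $(\mathcal F_t)$-Brownian motions of dimensions $r$ and $p$. Put $\varsigma=\sigma^\top\sigma$, $\gamma=\vartheta^\top\vartheta+\varsigma$ and

$$\Theta=\int_0^1\vartheta^\top\vartheta\,dt,\qquad \Sigma=\int_0^1\varsigma\,dt,\qquad\Gamma=\Theta+\Sigma .$$

We observe $Y_j(t)=X_j(t)+\epsilon_j(t)$ for $t$ in a finite set $\mathcal T_j$. These sets are non-random; times independent of prices and noises are covered by conditioning. The assets form a liquid group $\mathcal H$ of size $p_1$ and an illiquid group $\mathcal L$ of size $p_2$. An asset is *$m$-regular* if it trades in every interval $(t-1/m,t]\subset(0,1]$.

**Assumption 1.**

(a) $|\mu_j(t)|\le C$ and $\gamma_{jj}(t)\le C$ for all $j$ and $t$.

(b) The noises are independent, centered and independent of $\mathcal F_1$, with sub-Gaussian norms at most $C$.

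(c) Every liquid asset is $n$-regular.

**Assumption 2.** Almost surely, $\vartheta^\top(t)\vartheta(t)=B\psi(t)B^\top$ for almost all $t$, where $B$ is a possibly random $p\times r$ matrix with rows $b_j^\top$. For a number $s\ge1$,

$$\|b_j\|_2\le C,\qquad \sum_{i\in\mathcal H}b_ib_i^\top\succeq cp_1I,\qquad 0\preceq\psi(t)\preceq CI,$$

$$\Psi:=\int_0^1\psi\,dt\succeq cI,\qquad\|\Sigma\|_1\le s.$$

**Assumption 3.** $\psi(t)\succeq cI$ and $\|\varsigma(t)\|_1\le s$ for all $t$.

**Remark 1.** Assumption 2 follows from Assumptions 1(1), 2(a), 2(d) and condition (4.2) of FK. To see this, let the columns of $B$ span the range of $\Theta$, normalized by $\sum_{i\in\mathcal H}b_ib_i^\top=p_1I$. Since $\vartheta(t)$ annihilates $\ker\Theta$ for almost all $t$, the factorization holds.

Moreover, $\operatorname{tr}\psi(t)\le\max_i\gamma_{ii}(t)$, the matrix $p_1\Psi$ has the nonzero eigenvalues of $\Theta_{\mathcal{HH}}$, and $c\|b_j\|_2^2\le\Theta_{jj}\le C$. Their (4.2) gives $\|\Sigma\|_1\le M_\sigma s(p)$, and their 2(d) bounds $M_\sigma$.

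Assumption 3 is additional. We use it because integrated conditions do not control the particular window in which an asset trades.

**Remark 2.** Read the gap condition of FK, their Assumption 1(3), as covering both ends of $[0,1]$. Consistency of their inputs requires this. An asset with $n_j$ trades is then $m_j$-regular with $m_j\asymp n_j$, so each pair has order $n_i\wedge n_j$ refresh times. The loss of refresh times that motivates completion can therefore occur only when the gap condition fails. Our results allow such designs for the illiquid assets.

We write $\mathcal G_t$ for $\mathcal F_t$ enlarged by all noises up to time $t$.

## 3 Co-volatility estimation

### 3.1 Liquid assets

For the liquid block we apply the estimator of Zhou (1996) to locally averaged prices.

**Definition 1.** Divide an interval $J\subset(0,1]$ into $K\ge4$ equal left-open bins. Let $\bar Y_k\in\mathbb R^{p_1}$ contain the average observed log-prices of the liquid assets in bin $k$. Define $\widehat\Gamma(J,K)$ as the symmetric part of

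$$\sum_{k=2}^{K-2}(\bar Y_{k+1}-\bar Y_k)(\bar Y_{k+2}-\bar Y_{k-1})^\top .$$

**Proposition 3.1.** *Suppose Assumption 1 holds, $K\ge4\vee\ell$, and $h=|J|/K\ge1/n$. Let $x,y\in\mathbb R^{p_1}$ be $\mathcal G_{\inf J}$-measurable, with $\|x\|_1,\|y\|_1\le1$ and $\|x\|_2^2,\|y\|_2^2\le nh^2$. Then*

$$\Big\|x^\top\Big\{\widehat\Gamma(J,K)-\int_J\gamma_{\mathcal{HH}}\,dt\Big\}y\Big\|_{L^\ell}\le Ch\sqrt{K\ell}.$$

### 3.2 Contrasts and effective sample size

Fix a starting time $t_0\ge0$. Scanning forward, retain a trade of asset $j$ if it comes at least $1/n$ after both $t_0$ and the previously retained trade. Let $\mathcal T_j'$ be the set of retained times.

A *contrast* is a nonzero vector $u=(u_t)_{t\in\mathcal T_j'}$ whose entries sum to zero. Its *span* is the smallest closed interval containing its support. Write $u(Z)=\sum_tu_tZ(t)$. For an Itô process $Z$,

$$u(Z)=\int\phi_u\,dZ,\qquad \phi_u(x)=\sum_{t\ge x}u_t ,$$

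and $\phi_u$ vanishes outside the span.

**Definition 2.** A contrast is *informative* if $\|u\|_2\le\|\phi_u\|_{L^2}=1$. Let $\mathcal U_j$ be a largest family of informative contrasts with disjoint spans. The *effective sample size* of asset $j$ is $N_j=|\mathcal U_j|$.

An informative contrast is a pre-averaged return whose signal is at least as large as its noise, when both have unit scale. The family $\mathcal U_j$ can be found greedily. One closes a run of consecutive trades as soon as the matrix $(t\wedge t')$, restricted to contrasts on that run, has an eigenvalue of at least one.

**Proposition 3.2.** *We always have $N_j\le\sqrt n$. Let $1\le m\le n$. If asset $j$ trades in every interval $(t-1/m,t]$ contained in a window of length $\rho$ inside $(t_0,1]$, then $N_j\ge\lfloor\rho\sqrt m/12\rfloor$.*

## 4 Large volatility matrix estimation

### 4.1 Low-rank volatility matrix estimation

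For a large constant $C_0$, set

$$K_0=\lceil C_0\ell\rceil,\quad t_0=K_0/\sqrt n,\quad J_0=(0,t_0],\quad J_1=(t_0,1],\quad K_1=\lfloor(n\wedge\sqrt{np_1})/2\rfloor .$$

*Step 1.* Let $\widehat Q$ hold $r$ leading orthonormal eigenvectors of $\widehat\Gamma(J_0,K_0)$. Put $A=\widehat Q/\sqrt{p_1}$, with rows $A_i^\top$. With $\tau_i(t)$ the last trading time of asset $i$ up to $t$, define

$$G(t)=\sum_{i\in\mathcal H}A_iY_i(\tau_i(t)).$$

*Step 2.* Write $\langle Z,Z'\rangle_j=|\mathcal U_j|^{-1}\sum_{u\in\mathcal U_j}u(Z)u(Z')^\top$. Using a pseudo-inverse if necessary, set

$$\widehat b_j=\langle G,G\rangle_j^{-1}\langle G,Y_j\rangle_j,\qquad j=1,\dots,p.$$

*Step 3.* With $\widehat B=(\widehat b_1,\dots,\widehat b_p)^\top$, set

$$\widehat\Psi=A^\top\widehat\Gamma(J_1,K_1)A,\qquad\widehat\Theta=\widehat B\widehat\Psi\widehat B^\top.\tag{4.1}$$

Both sides of the regression use the same contrasts. As a result, the local level of the factor volatility and its sampling error cancel.

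If every asset $j$ is $m_j$-regular with $m_j\le n$, a *sliding version* is also available:

- Take $t_0=0$, $J_0=J_1=(0,1]$ and $K_0=K_1=\lfloor\sqrt n\rfloor$.
- Retain trades with spacing $1/m_j$ in place of $1/n$. Put $k=\lfloor\sqrt{m_j}\rfloor$ and redefine $N_j=\lfloor|\mathcal T_j'|/(2k)\rfloor-1$, which has order $\sqrt{m_j}$.
- Let $\mathcal U_j$ consist of the contrasts on the first $2kN_j$ sliding windows of $2k$ consecutive retained trades. Each equals $-(2k)^{-1/2}$ on the first half of its window and $(2k)^{-1/2}$ on the second.

The entrywise error is governed by

$$\omega_j=\sqrt{\ell/N_j}+s/p_1 .$$

**Theorem 4.1.** *Suppose Assumptions 1 and 2 hold. Take $C_0$ sufficiently large and then $c_0$ sufficiently small, and assume*

$$\ell\le c_0\min_jN_j,\qquad s\le c_0p_1.\tag{4.2}$$

*Consider either*

(i) *the estimator (4.1) under Assumption 3, with no further condition on the illiquid trading times; or*

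(ii) *the sliding version, when every asset $j$ is $m_j$-regular.*

*Then, with probability at least $1-e^{-\ell}$,*

$$|\widehat\Theta_{ij}-\Theta_{ij}|\le C(\omega_i+\omega_j)\quad\text{for all }i,j.\tag{4.3}$$

**Remark 3.** In the setting of FK, part (ii) with $\ell=\log p$ gives

$$\|\widehat\Theta_{\mathcal{HH}}-\Theta_{\mathcal{HH}}\|_{\max}\lesssim\sqrt{\frac{\log p}{n^{1/2}}}+\frac s{p_1},\qquad \|\widehat\Theta-\Theta\|_{\max}\lesssim\sqrt{\frac{\log p}{n^{a/2}}}+\frac s{p_1}.$$

This sharpens (1.1), and the estimator remains consistent when $p_2$ is bounded. It needs no eigengaps and no conditions on the singular values or vectors of $\Theta_{\mathcal{HL}}$. Their requirement $s=o(\sqrt{p_1\wedge p_2})$ is relaxed to $s\le c_0p_1$.

**Remark 4.** Suppose each illiquid asset makes $n^a$ equally spaced trades within its own third of the day. Proposition 3.2 gives $N_j\gtrsim n^{a/2}$, so part (i) retains the rates of Remark 3.

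Pairwise inputs fail here. Let $r=1$ and $b_i\equiv1$, and let asset $j$ stop trading before time $1/2$. On $(1/2,1]$, replace $(\psi,\varsigma)=(1,I)$ by $(3/2,I/2)$. The joint law of the data of $j$ and any one liquid asset $i$ is unchanged, while $\Gamma_{ij}$ moves by $1/4$.

### 4.2 Portfolio risks

The errors in (4.3) can cancel within a portfolio. This needs conditions on the factors and on the drifts.

**Assumption 4.** The matrix $B$ is non-random, and $X=X(0)+BF+U$, where

$$dF=\lambda\,dt+\vartheta_f^\top dW^*,\qquad dU=\alpha\,dt+\sigma^\top dW,\qquad \vartheta_f^\top\vartheta_f=\psi,\qquad\|\lambda(t)\|_2\le C.$$

(a) $W$ remains a Brownian motion when the whole path of $F$ is added to $\mathcal F_0$.

(b) $\sum_{j=1}^p\alpha_j^2(t)\le s$ for all $t$.

Part (a) says that idiosyncratic shocks do not feed back into the factors. It allows stochastic factor volatility with leverage, and it allows $\sigma$ to depend on both sources of risk. Part (b) is the square-summability of pricing errors that arbitrage pricing theory derives from the absence of asymptotic arbitrage (Ross, 1976; Huberman, 1982).

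Define

$$\|w\|_N=\Big(\sum_{j=1}^p\frac{w_j^2}{N_j}\Big)^{1/2},\qquad\delta=\frac{\sqrt\ell}{(np_1)^{1/4}}+\frac{\ell}{\sqrt n}+\frac s{p_1}.$$

**Theorem 4.2.** *Suppose the conditions of Theorem 4.1(i) and Assumption 4 hold. For any non-random $w,v$ with $\|w\|_1,\|v\|_1\le1$, the estimator (4.1) satisfies, with probability at least $1-e^{-\ell}$,*

$$|w^\top(\widehat\Theta-\Theta)v|\le C\Big\{\sqrt{s\ell\,p/p_1}\,\big(\|w\|_N+\|v\|_N\big)+\delta\Big\}.$$

**Remark 5.** Let $p_1\asymp p$, $s\asymp1$ and $\ell=\log p$. Let $N_j\gtrsim n^{a/2}$ and $|w_j|\lesssim1/p$ for all $j$. Up to logarithms, the error of $w^\top\widehat\Theta w$ is at most of order

$$p^{-1/2}n^{-a/4}+(np)^{-1/4}+n^{-1/2}+p^{-1},$$

whereas (1.1) gives $n^{-a/4}+p^{-1}$. Once $p\ge n^{1-a}$, the second term dominates the first, so illiquidity does not affect the rate. Since $w^\top\Sigma w\lesssim1/p$, the same bound holds for the total risk $w^\top\Gamma w$. The estimator does not depend on $w$.

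### 4.3 Sparse volatility matrix estimation

Idiosyncratic volatility during a long pause cannot be recovered. To estimate $\Sigma$ we therefore assume, as FK do, that $\Sigma_{\mathcal{LL}}$ is diagonal and that an accurate symmetric input is available:

$$|\widehat\Gamma_{ij}-\Gamma_{ij}|\le C(\omega_i+\omega_j)\quad\text{unless } i\ne j\text{ are both in }\mathcal L.\tag{4.4}$$

On the designs of FK, pairwise pre-averaging satisfies (4.4) with high probability; see their Proposition 3.1, due to Kim and Wang (2016).

Let $\widehat\Sigma_{ij}=0$ for distinct $i,j\in\mathcal L$. Otherwise, hard-threshold $\widehat\Gamma_{ij}-\widehat\Theta_{ij}$ at a sufficiently large multiple of $\omega_i+\omega_j$. Put $\widetilde\Gamma=\widehat\Theta+\widehat\Sigma$, $\bar\omega=\max_j\omega_j$ and $\|M\|_\Gamma=p^{-1/2}\|\Gamma^{-1/2}M\Gamma^{-1/2}\|_F$.

**Corollary 4.1.** *In the setting of Theorem 4.1, let $\Sigma\succeq cI$ and let $\Sigma_{\mathcal{LL}}$ be diagonal. Assume $\max_j\sum_i|\Sigma_{ij}|^q\le s$ for some $q\in[0,1)$, with $0^0=0$. Outside an event of probability at most $e^{-\ell}$, (4.4) implies*

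$$\|\widetilde\Gamma-\Gamma\|_\Gamma\le C\Big\{\frac1{\sqrt p}\sum_j\omega_j^2+\Big(\frac sp\sum_j\omega_j^{2-q}\Big)^{1/2}\Big\},$$

$$\|\widetilde\Gamma-\Gamma\|_{\max}+\|\widehat\Sigma-\Sigma\|_{\max}\le C\bar\omega,\qquad\|\widehat\Sigma-\Sigma\|_2\le Cs\bar\omega^{1-q}.$$

*If also $\lambda_r(\Theta)\ge cp$ and $s\bar\omega^{1-q}$ is sufficiently small, then $\|\widetilde\Gamma^{-1}-\Gamma^{-1}\|_2+\|\widehat\Sigma^{-1}-\Sigma^{-1}\|_2\le Cs\bar\omega^{1-q}$.*

Thus Theorem 4.2 of FK inherits the improvements in Remark 3. The smaller sparse term in the first bound comes from the standard Frobenius analysis of thresholding (Bickel and Levina, 2008).

## 5 Lower bounds

### 5.1 Optimality for each design

For a list $\mathcal T$ of times, with repetitions allowed, let $V=(t\wedge t')_{t,t'\in\mathcal T}$. Define

$$d(\mathcal T)=1+\operatorname{tr}\{V(I+V)^{-1}\}.$$

The trace is the usual effective dimension of kernel smoothing. Put $d_j=d(\mathcal T_j)$ and $\|w\|_d^2=\sum_jw_j^2/d_j$. Let $d_*$ be the value of $d$ for the merged list of all trades.

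**Proposition 5.1.**

(a) *If $\mathcal T$ lies in an interval of length $\rho$, then $d(\mathcal T)\le C(1+\sqrt{\rho|\mathcal T|})$. Also, $d(\mathcal T)-1$ is at most the number of distinct times in $\mathcal T$.*

(b) *Let $N_j\ge\ell$ be as in Definition 2, with $t_0=K_0/\sqrt n$. If asset $j$ has at most $C$ trades in any interval of length $1/n$, then $d_j\le CN_j\log n$.*

Let $\mathcal P$ be the class of one-factor models with $X(0)=0$, zero drift, constant non-random coefficients and standard normal noise, in which $|b_j|,\psi\in[1/2,2]$ and $\|\Sigma\|_1\le2$. These models satisfy all our conditions on prices and noises, with $s=2$.

**Theorem 5.1.** *Fix any trading times and any estimator $\widehat\Theta$.*

(a) *Let $\|w\|_1=\|v\|_1=1$ and $w_jv_j\ge0$ for all $j$. Even if $\widehat\Theta$ depends on $w$ and $v$,*

$$\sup_{\mathcal P}\Pr\Big(|w^\top(\widehat\Theta-\Theta)v|\ge c\big\{\|w\|_d+\|v\|_d+d_*^{-1/2}+p^{-1}\big\}\Big)\ge\frac14 .$$

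(b) *For any set $S$ of at least three assets and any $d\ge\log|S|\vee\max_{j\in S}d_j$,*

$$\sup_{\mathcal P}\Pr\Big(\max_{i\ne j\in S}|\widehat\Theta_{ij}-\Theta_{ij}|\ge c\sqrt{\log|S|/d}\Big)\ge\frac14 .$$

**Remark 6.** Part (a) covers every entry and every portfolio variance. Assume (4.2), $p_1\asymp p$, $2\le s\le C$, and at most $C$ trades per asset in any interval of length $1/n$.

- By Proposition 5.1(b), Theorem 4.1(i) is optimal for each entry and each such design, within a factor $\sqrt{\ell\log n}$.
- Suppose the illiquid assets trade at equally spaced times, at rate $m$, in windows of length $\rho$ after $t_0$. Then $d_j\lesssim\rho\sqrt m\lesssim N_j$. If $\ell\asymp\log p_2$, the max-norm rate is optimal up to constants.
- Since $d_*\lesssim\sqrt{np}$, Theorem 4.2 is optimal up to logarithms for each portfolio variance when $p\lesssim n$. This extends to all $p$ if the time stamps lie on a common grid of $O(n)$ points.

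We do not claim optimal dependence on $s$ or on $p/p_1$.

### 5.2 Necessity of the no-arbitrage bound

Bounded drifts are usually negligible in volatility estimation. Here they are not.

**Theorem 5.2.** *Suppose each illiquid asset has at most $m$ trades, and let*

$$m^{-1/4}\le\varepsilon\le(p_2/m)^{1/4}/128 .$$

*Let $v$ be the equally weighted liquid portfolio. For every estimator $\widehat\Theta$, there are a one-factor model and a non-random portfolio $w$, with weights $\pm1/p_2$ on $\mathcal L$ and zero on $\mathcal H$, such that*

$$\Pr\Big(\|\widehat\Theta-\Theta\|_{\max}>\varepsilon\ \text{ or }\ |w^\top(\widehat\Theta-\Theta)v|\ge\frac1{128\,\varepsilon\sqrt m}\Big)\ge\frac34 .$$

*The model satisfies all our conditions on prices and noises, with $s=1$, except Assumption 4(b).*

**Remark 7.** Take $m=n^a$, $\varepsilon\asymp n^{-a/4}\sqrt{\log p}$ and $p_2\gg\log^2p$. If drifts are only bounded coordinatewise, an estimator with entrywise accuracy $\varepsilon$ errs by order $n^{-a/4}/\sqrt{\log p}$ on some pair of fully diversified portfolios. The polynomial gain of Theorem 4.2 is therefore unavailable to such estimators without Assumption 4(b). We do not know whether Assumption 4(a) is necessary.

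## 6 Proofs

By Markov's inequality, $\|\xi\|_{L^\ell}\le x$ implies $|\xi|\le C'x$ outside an event of probability $(C')^{-\ell}$. Each upper bound below uses at most $Cp^3\le Ce^{3\ell}$ such inequalities. For large $C'$ they hold together with probability at least $1-e^{-\ell}$, and we work on that event. The $O(\cdot)$ terms have uniform constants there.

**Lemma 6.1.** *Suppose Assumption 1(b) holds, and fix $0\le y_0<\dots<y_N\le1$. Let $\xi_k=M_k+D_k+e_k$, where*

- *$M_k$ is the increment over $(y_{k-1},y_k]$ of a continuous $(\mathcal F_t)$-martingale whose quadratic variation there is at most $z^2$;*
- *$|D_k|\le z\sqrt{y_k-y_{k-1}}$;*
- *$e_k$ is a linear combination of the noises in $(y_{k-1},y_k]$, with a non-random coefficient vector of Euclidean norm at most $z$.*

*Let $\xi_k'$ have the same form with $z'$, and let $Q_k$ be the covariation of the two martingales over $(y_{k-1},y_k]$. Then*

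$$\Big\|\sum_{k=1}^N(\xi_k\xi_k'-Q_k-Ee_ke_k')\Big\|_{L^\ell}\le Czz'(\sqrt{N\ell}+\ell).$$

*The bound also holds conditionally on $\mathcal G_{y_0}$, so portfolio weights may be $\mathcal G_{y_0}$-measurable.*

**Proof.** Take $z=z'=1$. Given $\mathcal G_{y_{k-1}}$, both $M_k+e_k$ and $M_k'+e_k'$ have bounded sub-Gaussian norms, by the exponential martingale inequality. The pair $(e_k,e_k')$ is independent of $\mathcal F_1\vee\mathcal G_{y_{k-1}}$. Hence

$$\Delta_k=(M_k+e_k)(M_k'+e_k')-Q_k-Ee_ke_k'$$

are martingale differences with bounded conditional sub-exponential norms. Successive conditioning gives $E\exp(x\sum_k\Delta_k)\le\exp(CNx^2)$ for $|x|\le c$. Therefore $\|\sum_k\Delta_k\|_{L^\ell}\le C(\sqrt{N\ell}+\ell)$.

The terms containing $D_k$ or $D_k'$ have total $L^\ell$ norm at most $C\sqrt\ell\sum_k\sqrt{y_k-y_{k-1}}\le C\sqrt{N\ell}$. Every step remains valid given $\mathcal G_{y_0}$. ∎

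**Proof of Proposition 3.1.** For $t\in J$, let $f_{ik}(t)$ be the fraction of the trades of asset $i$ in bin $k$ that occur at or after $t$. The price parts of the two differences in Definition 1 are $\int g_{ik}\,dX_i$ and $\int\tilde g_{ik}\,dX_i$, where

$$g_{ik}=f_{i,k+1}-f_{ik},\qquad\tilde g_{ik}=f_{i,k+2}-f_{i,k-1}.$$

Both functions take values in $[0,1]$ and vanish outside bins $k-1,\dots,k+2$. Moreover, $g_{ik}$ is supported on bins $k$ and $k+1$, where every $\tilde g_{i'k}$ equals one. The covariations therefore sum to

$$\sum_{i,i'}x_iy_{i'}\int_J(f_{i,K-1}-f_{i2})\gamma_{ii'}\,dt=\int_Jx^\top\gamma_{\mathcal{HH}}\,y\,dt+O(h).$$

The two differences use noises from different bins, so their noise covariance is zero. Each asset has at least $\lfloor nh\rfloor$ trades per bin, so the noise coefficient vectors have squared norm at most $4h$.

Split the sum according to $k$ modulo 4, and apply Lemma 6.1 with $z=z'=C\sqrt h$. Exchanging $x$ and $y$ handles the symmetrization. ∎

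**Proof of Proposition 3.2.** If an informative contrast uses $M$ trades and has a span of length $y$, then $1=\|\phi_u\|_{L^2}^2\le My$. At most $n$ trades are retained. Summing over $\mathcal U_j$ and using the Cauchy–Schwarz inequality gives $N_j\le\sum\sqrt{My}\le\sqrt n$.

Inside the window, each left-open interval of length $2/m$ contains a retained trade. Put $k=\lceil\sqrt m\rceil$. An interval of length $6k/m$ then has $k$ retained trades in its first third and $k$ in its last third. Giving them weights $-1$ and $+1$ yields

$$\|\phi_u\|_{L^2}^2\ge k^2\cdot2k/m\ge2k=\|u\|_2^2 .$$

A multiple of $u$ is thus informative. The window contains at least $\lfloor\rho\sqrt m/12\rfloor$ disjoint intervals of this length. ∎

**Proof of Theorem 4.1.** In both versions $N_j\le\sqrt n$. Hence (4.2) gives $\ell\le c_0\sqrt n$ and $t_0\le1/2$.

*The weights.* Let $M=\widehat\Gamma(J_0,K_0)/|J_0|$, and let $\bar\psi$ and $\bar\varsigma$ be averages over $J_0$. In both versions $\bar\psi\succeq cI$ and $\|\bar\varsigma\|_2\le s$. Proposition 3.1, applied to coordinate vectors, gives

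$$M=B_{\mathcal H}\bar\psi B_{\mathcal H}^\top+\bar\varsigma_{\mathcal{HH}}+\Delta,\qquad\|\Delta\|_{\max}\le C\sqrt{\ell/K_0}.$$

By the choice of $C_0$ and $c_0$, the spectral norm of the last two terms is an arbitrarily small multiple of $p_1$. Weyl's inequality then shows that the diagonal matrix $\widehat\Lambda=\widehat Q^\top M\widehat Q$ satisfies $\widehat\Lambda\succeq cp_1I$. It follows that $H=A^\top B_{\mathcal H}$ satisfies $H\bar\psi H^\top\succeq cI$. The entries of $M$ are bounded and $\widehat Q=M\widehat Q\widehat\Lambda^{-1}$. Thus

$$\|A\|_{\max}\le C/p_1,\qquad\|H^{-1}\|_2\le C.\tag{6.1}$$

Replacing $A$ by $AH^{-\top}$ leaves $\widehat\Theta$ unchanged whenever the matrices $\langle G,G\rangle_j$ are invertible, which we verify below. After this replacement,

$$\sum_{i\in\mathcal H}A_ib_i^\top=I,\qquad \|A\|_{\max}\le C/p_1.\tag{6.2}$$

*The factor volatility.* In case (i), apply Proposition 3.1 on $J_1$ to the original columns of $A$. They are $\mathcal G_{t_0}$-measurable, have $\|\cdot\|_1\le1$, and have squared Euclidean norm $1/p_1\le nh^2$. This gives

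$$\|\widehat\Psi-\Psi\|_2\le C\big(\sqrt{\ell/K_1}+t_0+s/p_1\big)\le C\delta.\tag{6.3}$$

In case (ii), the bound on $\Delta$ gives $\|\widehat\Psi-\Psi\|_2\le C(\sqrt\ell\,n^{-1/4}+s/p_1)$. In either case the error is at most $C\min_j\omega_j$.

*The time weights.* Put

$$\kappa_j=|\mathcal U_j|^{-1}\sum_{u\in\mathcal U_j}\phi_u^2,\qquad \Psi_j=\int\kappa_j\psi\,dt,\qquad \Sigma^{(j)}=\int\kappa_j\varsigma\,dt.$$

We claim that

$$cI\preceq\Psi_j\preceq CI,\qquad\max_{i'}\sum_{i\in\mathcal H}|\Sigma^{(j)}_{ii'}|\le C(s+p_1/N_j).\tag{6.4}$$

In case (i), this follows from $\int\kappa_j\,dt=1$ and Assumption 3.

In case (ii), the gaps between retained trades, including those at both ends, are at most $2/m_j$. On the $l$-th gap of a window, $\phi_u^2=\min(l,2k-l)^2/(2k)$. These values sum to $(2k^2+1)/6$, so $\|\phi_u\|_{L^2}\le1$. Also, $\kappa_j$ equals

$$\kappa^0=(2k^2+1)/(12kN_j)\asymp1$$

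on gaps $2k-1,\dots,2kN_j$. It lies in $[0,\kappa^0]$ on the remaining set, whose measure is $O(1/N_j)$. Hence $\Psi_j-\kappa^0\Psi$ and $\Sigma^{(j)}-\kappa^0\Sigma$ are entrywise $O(1/N_j)$, which proves (6.4).

In both cases, every contrast has $\|u\|_2\le1$ and $\|\phi_u\|_{L^2}\le1$. Moreover, $\mathcal U_j$ splits into classes of $N_j$ contrasts with disjoint spans. In case (ii), the classes are given by the starting index modulo $2k$.

*The loadings.* Fix $j$. For $i\in\mathcal H\cup\{j\}$ and $t\in\mathcal T_j'$, write

$$Y_i(\tau_i(t))=X_i(t)+\epsilon_i(\tau_i(t))+L_i(t),\qquad L_i(t)=X_i(\tau_i(t))-X_i(t).$$

Here $\tau_i(t)\in(t-1/n,t]$, and these intervals are disjoint subsets of $(t_0,1]$. Thus $u(L_i)=\int\chi\,dX_i$ for a non-random $\chi$ with $\|\chi\|_{L^2}^2\le1/n$. So $\|u(L_i)\|_{L^\ell}\le C\sqrt{\ell/n}$, and Minkowski's inequality in $L^{\ell/2}$ leads to

$$\langle L_i,L_i\rangle_j^{1/2}=O(\sqrt{\ell/n}).\tag{6.5}$$

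Apply Lemma 6.1 to the other two terms within each class. Take $y_0=t_0$, and let $y_1,y_2,\dots$ be the right ends of the spans. Average the $L^\ell$ bounds over the classes, and restore the lag terms by (6.5) and the Cauchy–Schwarz inequality. For all $i,i'\in\mathcal H\cup\{j\}$ we obtain

$$\langle Y_i\circ\tau_i,Y_{i'}\circ\tau_{i'}\rangle_j=b_i^\top\Psi_jb_{i'}+\Sigma^{(j)}_{ii'}+O(1)\mathbf 1(i=i')+O(\sqrt{\ell/N_j}).$$

Summing against the weights, and using (6.2) and (6.4), gives

$$\langle G,Y_j\rangle_j=\Psi_jb_j+O(\omega_j),\qquad\langle G,G\rangle_j=\Psi_j+O(\omega_j).$$

For small $c_0$ the last matrix is invertible, and $\|\widehat b_j-b_j\|_2\le C\omega_j$. With $\mathcal E=\widehat B-B$,

$$\widehat\Theta-\Theta=B(\widehat\Psi-\Psi)B^\top+\mathcal E\widehat\Psi B^\top+B\widehat\Psi \mathcal E^\top+\mathcal E\widehat\Psi \mathcal E^\top.\tag{6.6}$$

Taking entries yields (4.3). ∎

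**Proof of Theorem 4.2.** The rows of $B$ and $\mathcal E$ are bounded. By (6.3) and (6.6), it suffices to prove

$$\|\mathcal E^\top w\|_2\le C\big(\sqrt{s\ell p/p_1}\,\|w\|_N+\delta\big),\tag{6.7}$$

and the same bound for $v$.

*Linearization.* Since $B$ is non-random, the event (6.1) and the normalized matrix $A$ are $\mathcal G_{t_0}$-measurable. Put

$$R=\sum_{i\in\mathcal H}A_i(U_i+\epsilon_i\circ\tau_i),\qquad L=\sum_{i\in\mathcal H}A_iL_i,\qquad\xi_j=U_j+\epsilon_j .$$

Up to additive constants, which contrasts remove, $G=F+R+L$ and $Y_j=b_j^\top F+\xi_j$. Therefore

$$\widehat b_j-b_j=\langle G,G\rangle_j^{-1}\big\langle G,\ \xi_j-b_j^\top(R+L)\big\rangle_j .$$

By (6.2) and Assumptions 3 and 4(b), each coordinate of $\sum_iA_iU_i$ has drift and volatility at most $C\sqrt{s/p_1}$. So Lemma 6.1, conditionally on $\mathcal G_{t_0}$, applies to $R$ with $z=C\sqrt{s/p_1}$. It applies to $F$ and $\xi_j$ with $z=C$.

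The covariation of $F$ and $U$ is zero. Also $\|\sum_iA_i\varsigma_{ij}(t)\|_2\le Cs/p_1$, and the noise covariance between $u(R)$ and $u(\xi_j)$ is $O(1/p_1)$. Define

$$\zeta_j=\sqrt{\frac{s\ell}{p_1N_j}}+\frac s{p_1}+\sqrt{\frac\ell n}.$$

The lemma shows that $\langle F,R\rangle_j$, $\langle R,R\rangle_j$ and $\langle R,\xi_j\rangle_j$ are $O(\zeta_j)$. It also gives $\langle\xi_j,\xi_j\rangle_j=O(1)$ and, for a constant $c_1>0$,

$$S_j:=\langle F,F\rangle_j=\Psi_j+O(\sqrt{\ell/N_j})\succeq c_1I.$$

Every term involving $L$ is $O(\sqrt{\ell/n})$ by (6.5). Consequently,

$$\widehat b_j-b_j=T_j\langle F,\xi_j\rangle_j+O(\zeta_j),\qquad T_j=S_j^{-1}\mathbf 1(S_j\succeq c_1I).$$

Since $\sum_j|w_j|N_j^{-1/2}\le\sqrt p\,\|w\|_N$, the remainder $\sum_j|w_j|\zeta_j$ is within the bound (6.7).

*The linear term.* Fix a coordinate vector $x\in\mathbb R^r$, and put $\beta_{ju}=x^\top T_ju(F)/N_j$. These coefficients depend only on $F$, and

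$$\sum_{u\in\mathcal U_j}\beta_{ju}^2=x^\top T_jS_jT_jx/N_j\le C/N_j .$$

Let $g_j=\sum_u\beta_{ju}\phi_u$. The spans are disjoint, so $\|g_j\|_{L^2}^2\le C/N_j$. We have

$$\sum_jw_jx^\top T_j\langle F,\xi_j\rangle_j=\sum_jw_j\int g_j\,dU_j+\sum_j\sum_{u\in\mathcal U_j}w_j\beta_{ju}\,u(\epsilon_j).$$

Condition on $F$, and bound the three contributions separately.

- By Assumption 4(a), the diffusion part of the first sum is the terminal value of a martingale. Its quadratic variation is at most $s\sum_jw_j^2\|g_j\|_{L^2}^2\le Cs\|w\|_N^2$.
- By Assumption 4(b) and the Cauchy–Schwarz inequality, the drift part is at most $C\sqrt s\,\|w\|_N$ in absolute value.
- The second sum is sub-Gaussian with norm at most $C\|w\|_N$.

The total has $L^\ell$ norm at most $C\sqrt{s\ell}\,\|w\|_N$, which proves (6.7). ∎

**Proof of Corollary 4.1.** By (4.3) and (4.4), thresholding gives

$$|\widehat\Sigma_{ij}-\Sigma_{ij}|\le C\min(|\Sigma_{ij}|,\omega_i+\omega_j).$$

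The max-norm and spectral bounds follow, as does $\|\widehat\Sigma-\Sigma\|_F^2\le Cs\sum_j\omega_j^{2-q}$. Since $\Gamma\succeq c(I+BB^\top)$, both $\|\Gamma^{-1/2}\|_2$ and $\|\Gamma^{-1/2}B\|_2$ are bounded. By (6.6),

$$\sqrt p\,\|\widehat\Theta-\Theta\|_\Gamma\le C\big(\min_j\omega_j+\|\mathcal E\|_F+\|\mathcal E\|_F^2\big),\qquad\|\mathcal E\|_F^2\le C\sum_j\omega_j^2.$$

This proves the relative Frobenius bound.

Under the extra conditions, $cI\preceq\widehat\Sigma\preceq CsI$, which gives the bound for $\widehat\Sigma^{-1}$. Put $D=B\Psi^{1/2}$ and $\widehat D=\widehat B\widehat\Psi^{1/2}$. Then $\|\widehat D-D\|_2\le C\sqrt p\,\bar\omega$, and both matrices have smallest singular value at least $c\sqrt p$.

The identity $\Gamma^{-1}D=\Sigma^{-1}D(I+D^\top\Sigma^{-1}D)^{-1}$ gives $\|\Gamma^{-1}D\|_2\le C\sqrt{s/p}$. The same bound holds for $\widetilde\Gamma^{-1}\widehat D$. Finally,

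$$\Gamma^{-1}-\widetilde\Gamma^{-1}=\widetilde\Gamma^{-1}\big\{\widehat\Sigma-\Sigma+\widehat D(\widehat D-D)^\top+(\widehat D-D)D^\top\big\}\Gamma^{-1},$$

whose spectral norm is at most $C(s\bar\omega^{1-q}+\sqrt s\,\bar\omega)$. ∎

**Proof of Proposition 5.1.** Partition $\mathcal T$ into $g$ groups and choose a center for each. Let $t^*$ denote the center of the group of $t$, and let $P$ project onto vectors that are constant on groups. The matrix $V(I+V)^{-1}$ is dominated by both $I$ and $V$. Since $V$ is the covariance matrix of a sampled Brownian motion,

$$d(\mathcal T)\le1+g+\operatorname{tr}\{(I-P)V\}\le1+g+\sum_{t\in\mathcal T}|t-t^*|.\tag{6.8}$$

For (a), use $1+\lfloor\sqrt{\rho|\mathcal T|}\rfloor$ equal bins, or group equal times together.

For (b), scan the retained trades and close a run as soon as it supports an informative contrast. At most $N_j$ runs are closed. Splitting off the last trade of each leaves at most $2N_j+1$ runs, none of which supports an informative contrast.

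In such a run $x_1<\dots<x_M$, put weights $-1$ and $+1$ on the first and last $k\le M/2$ trades. No multiple of this contrast is informative, so $k^2(x_{M+1-k}-x_k)<2k$. With the median as center,

$$\sum_{k}|x_k-x^*|=\sum_{k\le M/2}(x_{M+1-k}-x_k)\le2(1+\log n).$$

Each discarded trade after $t_0+1/n$ lies within $1/n$ of a retained one. Attach it to that group. This multiplies the sum in (6.8) by at most $C$ and adds at most $C$.

The earlier trades fit in $K_0+1$ bins of length $n^{-1/2}$, each contributing at most $C$. Since $K_0\le CN_j$, the claim follows. ∎

**Proof of Theorem 5.1.** We use the two-point and Fano inequalities (Tsybakov, 2009, Chapter 2). If two models have Kullback–Leibler divergence at most $1/2$, then under one of them any estimator errs by at least half the separation, with probability at least $1/4$.

(a) Choose $b_j\in\{\pm1\}$ to agree in sign with $w_j$ and $v_j$, so that $w^\top b=v^\top b=1$. The base model has $\psi=1$ and $\Sigma=I$. It suffices to obtain each term separately.

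*Loadings.* Change $b$ to $b+h$, where $h_j=(w_j+v_j)/(2d_j\|w+v\|_d)$, so that $|h_j|\le1/2$. Reveal $F$, which can only increase the divergence. Given $F$, the assets are independent and Gaussian, with means $b_j(F(t))_{t\in\mathcal T_j}$ and covariances $V_j+I$. The divergence is therefore at most

$$\frac12\sum_jh_j^2\operatorname{tr}\{V_j(I+V_j)^{-1}\}\le\frac12\sum_jh_j^2d_j,\tag{6.9}$$

which equals $1/8$. Since $w^\top h$ and $v^\top h$ are nonnegative, the separation is at least $(w+v)^\top h\ge(\|w\|_d+\|v\|_d)/4$.

*Factor volatility.* Change $\psi$ to $1+d_*^{-1/2}$, and reveal $U$. The variables $b_j\{Y_j(t)-U_j(t)\}$ are jointly $N(0,\psi V_*+I)$, where $V_*$ belongs to the merged list. With $\nu_k$ the eigenvalues of $V_*$ and $x_k=d_*^{-1/2}\nu_k/(1+\nu_k)$, the divergence is

$$\frac12\sum_k\{x_k-\log(1+x_k)\}\le\frac14\sum_kx_k^2\le\frac14 .$$

The separation is $d_*^{-1/2}$.

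*Identification.* The pair $(\psi,\Sigma)=(1-1/p,\ I+bb^\top/p)$ gives the same law of the data as the base model. The separation is $1/p$.

(b) Start from $b=(1,\dots,1)^\top$. For each $j\in S$, form a model by increasing $b_j$ by $h=\frac14\sqrt{\log|S|/d}$. Any two of these models differ by at least $h$ in some off-diagonal entry indexed by $S$. By (6.9), each has divergence at most $\log|S|/32$ from the base model. Fano's inequality bounds the probability of misidentification below by $1-1/32-\log2/\log3>1/4$. ∎

**Proof of Theorem 5.2.** The idea is to change the loadings and let a bounded drift undo the effect on prices. Put $h=1/(64\varepsilon\sqrt m)$, so that $h\le(\varepsilon\wedge1)/64$. Let $F=W^*$, and let $Z$ solve

$$dZ=h\,dF-\tanh(Z/h^2)\,dt,\qquad Z(0)=0 .$$

By Itô's formula, $f=\cosh(Z/h^2)$ has drift $h^{-2}(1/f-f/2)\le h^{-2}(1-f/2)$. All exponential moments of $Z$ are finite, so $Ef(t)\le2$. Hence $EZ^2(t)\le2h^4$.

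For $\theta\in\{\pm1\}^{\mathcal L}$, take standard normal noise and

$$X_i=F+W_i\quad(i\in\mathcal H),\qquad X_j=F+\theta_jZ+W_j\quad(j\in\mathcal L).$$

Then $b_j=1+h\theta_j$ on $\mathcal L$, $|\alpha_j|\le1$ and $\varsigma=I$. The stated conditions therefore hold.

Draw the $\theta_j$ as independent fair signs and reveal $F$, which determines $Z$. Given $F$ and the data, the signs remain independent, with conditional means $\pi_j$. The quantity $E|\pi_j|$ is the expected total variation distance, given $F$, between the two laws of the data of asset $j$. These laws are Gaussian with covariance $V_j+I\succeq I$, and their means differ by $2(Z(t))_{t\in\mathcal T_j}$. By Pinsker's inequality,

$$E|\pi_j|\le E\Big(\sum_{t\in\mathcal T_j}Z^2(t)\Big)^{1/2}\le\sqrt{2m}\,h^2 .$$

Let $\eta_j$ be $(\widehat\Theta v)_j-1$, clipped to $[-2\varepsilon,2\varepsilon]$, and put $\bar\eta=p_2^{-1}\sum_{j\in\mathcal L}\theta_j\eta_j$. Writing $\theta_j=\pi_j+(\theta_j-\pi_j)$ and using conditional independence,

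$$E|\bar\eta|\le2\varepsilon\big(\sqrt{2m}\,h^2+p_2^{-1/2}\big)\le h/8 .$$

Hence, for some fixed $\theta$, we have $|\bar\eta|\le h/2$ with probability at least $3/4$.

Take $w_j=\theta_j/p_2$ on $\mathcal L$. If $\|\widehat\Theta-\Theta\|_{\max}\le\varepsilon$, no clipping occurs, because $(\Theta v)_j=1+h\theta_j$. In that case $w^\top(\widehat\Theta-\Theta)v=\bar\eta-h$. On the event $|\bar\eta|\le h/2$, its absolute value is at least $h/2=1/(128\varepsilon\sqrt m)$. ∎
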